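# HOW MUCH DATA DOES A GAUSSIAN SKELETON NEED? THE BLOCK COMPLEXITY OF STIFF WINDOW COVARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian skeleton fitted to the windows of a time series can be propagated exactly, which removes the $\Theta(\sqrt\kappa)$ uniform Euler steps that its stiffest direction would cost. The skeleton must still be estimated, and from windows that overlap. Does $\kappa$ return as a requirement on the data? We study stationary series with $C$ channels of variance at most one, whose length-$L$ windows have variance at least $1/\kappa$ in every direction. The data are independent blocks of $T$ overlapping windows each. Let $k_*$ be the least positive integer $k$ with $(kT/L)^k\ge\kappa$, capped at $L$. For Gaussian series, $\kappa\ge(3L)^3$ and $\varepsilon\le1/2000$, we prove that

$$\Theta\big((Ck_*+\log L)/\varepsilon^2\big)$$

blocks are necessary and sufficient, in the worst case, to estimate the variance of every direction to relative accuracy $\varepsilon$. The constants are absolute. When $T=L$ and $\kappa\le L^L$, stiffness therefore costs a factor $k_*\asymp\log\kappa/\log\log\kappa$ per channel. The lower bound holds for every estimator, and hence for every trained generator. The upper bound is attained by the plain sample covariance of the overlapping windows. It extends to sub-Gaussian series and assumes no mixing. In contrast, for one channel and fixed $L\ge3$ and $T$, imposing the true Toeplitz structure by averaging diagonals raises the requirement to $\Theta(\kappa^2/\varepsilon^2)$.

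## 1 INTRODUCTION

The covariance of a short time-series window can have extremely small eigenvalues, and a generator has to reproduce them. Construct-first flow matching (Anonymous, 2026) does so by fitting a Gaussian *skeleton* to the training windows and propagating it in closed form. That paper lists six sources of error and eliminates the second, the skeleton's discretisation. It gives no bound for the first, the skeleton's estimation, although it reports values of $\kappa=1/\lambda_{\min}$ above $10^7$. It also chooses between a sample covariance and a Toeplitz estimate without a rule. We ask: *how much data does it take to construct a skeleton that is right in every direction?*

Counting windows does not answer this. They are cut at stride one from blocks or trajectories, so neighbours share all but one timestamp. In a stiff series they can be nearly linearly dependent. The independent unit is at best the block, and we count blocks.

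The answer comes from frequency resolution. Averaging over $T$ consecutive windows separates frequencies that are much more than $1/T$ apart, so estimation splits into one problem per band. A window of a signal from one band is a modulated polynomial with $k$ coefficients, up to an error of roughly $(L/kT)^k$. That error is harmless once it is polynomially small in $\kappa$. Each band thus has dimension about $Ck_*$, although the window has dimension $CL$. Conversely, about $k_*$ sinusoids can be packed into one band so that no estimator can learn the filter that cancels them from fewer blocks.

We establish three things.

- **C1 (Upper bound).** For sub-Gaussian stationary series and $\kappa\ge L$, the stride-one sample covariance is accurate in every direction from $O((Ck_*+\log L)/\varepsilon^2)$ independent blocks (Thm. 4.1). The spectrum may have atoms, and the series need not be ergodic.
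- **C2 (Lower bound).** For $\kappa\ge(3L)^3$ and $\varepsilon\le1/2000$, no estimator improves on this by more than a constant factor, even for Gaussian series (Thm. 4.2). For every block length, sufficiently stiff series need order $CL/\varepsilon^2$ blocks, as if the covariance had no structure.
- **C3 (Choice of skeleton).** For one channel and fixed $L\ge3$ and $T$, diagonal averaging needs $\Theta(\kappa^2/\varepsilon^2)$ blocks in the worst case (Prop. 5.1). A different projection gives a Toeplitz skeleton at the rate of C1 (Prop. 5.2).

## 2 RELATED WORK

**Exact Gaussian propagation.** Pierret & Galerne (2025) solve the probability-flow ODE for Gaussian data. Anonymous (2026) and Lin et al. (2026) propagate an affine part of the field exactly and discretise a residual. Their subject is integration. Ours is the covariance that the propagator receives.

**Toeplitz covariance estimation.** Cai et al. (2013) and Klockmann & Krivobokova (2023) give spectral-norm rates over smoothness classes. The closest work is Eldar et al. (2020). For any Toeplitz $\Sigma$, they reach error $\varepsilon\|\Sigma\|$ by diagonal averaging from $O(\log L\,\log(L/\varepsilon)/\varepsilon^2)$ independent Gaussian windows. Converting this to relative error in every direction costs the squared condition number, and they name Loewner-order error as an open direction. Their sampling model is our $T=1$. Our concern is what overlap adds when $T>1$.

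**Dependent data.** Ignoring stationarity, $O(CL/\varepsilon^2)$ blocks suffice (Koltchinskii & Lounici, 2017). The many-trajectory regime of Tu et al. (2022) likewise begins when the number of trajectories reaches the dimension. Simchowitz et al. (2018) and Ziemann (2022) avoid mixing assumptions, but their lower-tail bounds are relative to the covariance that fresh innovations build up over a fixed horizon. That covariance can be far smaller than $\Sigma$. We know of no earlier two-sided relative bound for general stationary series that is both sublinear in $L$ and logarithmic in $\kappa$, nor of a lower bound with this dependence on $\kappa$.

**Band-limited signals.** Several ingredients are classical. Time- and band-limited signals have low effective dimension (Slepian, 1978), and we measure it by a regularised trace, as Avron et al. (2019) do. Selberg's majorants (Vaaler, 1985) were used by Moitra (2015) to decouple separated frequencies. Clustered frequencies are known to cause exponential ill-conditioning (Batenkov et al., 2020). It is also well known that autocorrelation estimates suffer from leakage when the spectrum has a large dynamic range (Kay & Marple, 1981; Dahlhaus, 1988). Prop. 5.1 quantifies that effect in our setting.

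## 3 PRELIMINARIES

Let $(X_t)_{t\in\mathbb Z}$ be a centred, weakly stationary series in $\mathbb R^C$. A window is $W_t=(X_t,\dots,X_{t+L-1})\in\mathbb R^n$, where $n=LC$, and its covariance is $\Sigma$. The series is **$\kappa$-admissible** if every channel has variance at most one and $\Sigma\succeq I/\kappa$. This matches the convention of Anonymous (2026), whose data lie in $[-1,1]$.

The series is **$\sigma$-sub-Gaussian** if every finite real linear combination $\xi$ of its entries satisfies

$$\|\xi\|_{\psi_2}\le\sigma\|\xi\|_{L^2}. \tag{1}$$

The inequality passes to $L^2$ limits. Gaussian series satisfy it with an absolute $\sigma$.

A **block** is $(X_1,\dots,X_{T+L-1})$ and contains $T$ windows. We observe $M$ independent blocks. The stride-one sample covariance and the error of an estimate are

$$S=\frac1{MT}\sum_{b=1}^M\sum_{t=1}^T W_t^{(b)}W_t^{(b)\top},\qquad \operatorname{err}(\hat\Sigma)=\max_{v\ne0}\Big|\frac{v^\top\hat\Sigma v}{v^\top\Sigma v}-1\Big|.$$

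With zero residual, the exact propagator outputs $\mathcal N(0,\hat\Sigma)$. So $\operatorname{err}$ is the largest relative error in generated variance over all directions.

The **block complexity** $M^*(\varepsilon)$ is the least $M$ for which some estimator has $\operatorname{err}\le\varepsilon$ with probability at least $0.9$ on every $\kappa$-admissible Gaussian series. Put

$$k_*=\min\Big\{L,\ \min\{k\in\mathbb N_{\ge1}:(kT/L)^k\ge\kappa\}\Big\},\qquad D=Ck_*+\log L. \tag{2}$$

Since $\kappa\ge1$, we always have $k_*\ge L/T$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on their subscripts.

## 4 BLOCK COMPLEXITY OF THE SKELETON

**Theorem 4.1 (Overlapping windows suffice).** *Let the series be $\kappa$-admissible and $\sigma$-sub-Gaussian, with $\kappa\ge L$. For $M\ge D$,*

$$\mathbb E\operatorname{err}(S)\lesssim_\sigma\sqrt{D/M}.$$

*The same bound holds if the mean is unknown and the average window is subtracted. (Tag: proven, App. A.2–A.3.)*

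A series with $\kappa<L$ is also $L$-admissible, so the theorem applies to it with $\kappa$ replaced by $L$. The estimator does not need to know $\kappa$.

**Theorem 4.2 (No estimator does better).** *For all $C,L,T\ge1$, $\kappa\ge(3L)^3$ and $0<\varepsilon\le1/2000$,*

$$M^*(\varepsilon)\asymp\frac{Ck_*+\log L}{\varepsilon^2}.$$

*(Tag: proven, App. A.4–A.6.)*

The covariance of a trained generator's output is itself an estimator. The lower bound therefore applies to any generator trained on the blocks, whatever residual, student or output transform it uses.

To read (2), solve $x\log x=y:=(T/L)\log\kappa$ for $x\ge1$. Then $x\asymp1+y/\log(e+y)$ and $k_*=\min\{L,\lceil xL/T\rceil\}$, so

$$k_*\asymp\min\Big\{L,\ 1+\frac LT+\frac{\log\kappa}{\log\big(e+\frac TL\log\kappa\big)}\Big\}.$$

Table 1: Regimes of Thm. 4.2, under its assumptions.

| regime | order of $\varepsilon^2M^*(\varepsilon)$ |
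|---|---|
| few windows per block, $T\le L/\log\kappa$ | $CL/T+\log L$ |
| $T=L$ and $\kappa\le L^L$ | $C\log\kappa/\log\log\kappa+\log L$ |
| very long blocks, $T\ge L\kappa$ | $C+\log L$ |
| extreme stiffness, $\kappa\ge T^L$ | $CL$ |

The second row shows the value of overlap. A block there has $2L-1$ timestamps, too few for two disjoint windows. The sample covariance of disjoint windows is singular until $M\ge CL$. For $\kappa$ polynomial in $L$, keeping the overlapping windows replaces $L$ by at most a multiple of $\log L$.

The last row shows its limit. However long the blocks are, stationarity alone does not reduce the worst-case requirement. A bound on stiffness is needed as well.

## 5 CHOOSING THE SKELETON

The Toeplitz skeleton of Anonymous (2026) averages the sample covariance along its block diagonals and then adds a ridge if needed. Let $S_{\rm toep}$ be this average, with known mean and no ridge. It is unbiased and has the correct structure, yet its dependence on $\kappa$ is far worse than that of $S$.

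**Proposition 5.1 (Cost of diagonal averaging).** *Let $C=1$, $L\ge3$, $T\ge1$, $\kappa\ge2$ and $0<\varepsilon\le1$. The number of blocks needed for $\operatorname{err}(S_{\rm toep})\le\varepsilon$ with probability $0.9$ on every $\kappa$-admissible Gaussian series is $\asymp_{L,T}\kappa^2/\varepsilon^2$. (Tag: proven, App. A.7.)*

A filter that cancels a strong sinusoid cancels it in every window, and hence in $S$. Diagonal averaging weights the ends of a block differently at different lags, which breaks the cancellation. The remedy is to project in the metric of $S$.

**Proposition 5.2 (A Toeplitz skeleton at the same rate).** *Suppose $\operatorname{err}(S)\le\varepsilon<1$. Let $\hat\Sigma$ minimise $\|S^{-1/2}\hat\Sigma S^{-1/2}-I\|$ over symmetric block-Toeplitz matrices, which is a semidefinite program. Then $\operatorname{err}(\hat\Sigma)\le2\varepsilon/(1-\varepsilon)$. (Tag: proven, App. A.7.)*

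## 6 LIMITATIONS

**Scope.** We assume stationarity and independent blocks. Adjacent weeks of one recording satisfy these assumptions at best approximately. The upper bound also needs (1), which excludes heavy tails. The results are worst-case: longer blocks help a rapidly mixing series more than Thm. 4.1 says. The constants are not optimised and certify no particular benchmark. **Open.** For $\kappa<(3L)^3$ we prove the upper bound but do not claim that it is sharp.

## 7 CONCLUSION

Exact propagation removes $\kappa$ from the skeleton's step count, but $\kappa$ remains in its data requirement. For stiff stationary Gaussian series observed in independent blocks, it enters through the single integer $k_*$. The sample covariance of all overlapping windows is then minimax optimal up to constants.

**AI use statement.** This manuscript and its proofs were produced by an AI system. No claim rests on numerical experiments, and the proofs have not been machine-checked.

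## A PROOFS

### A.1 CITED RESULTS

Write $\phi(x)=\sqrt x+x$. Besides the spectral representation and Fano's inequality, we use five results.

**(R1)** (Koltchinskii & Lounici, 2017.) Let $y_1,\dots,y_M$ be i.i.d. centred real vectors whose linear functionals satisfy (1). Suppose their covariance $F$ has $F\preceq I$ and $\operatorname{tr}F\le r$. For $x\ge1$, with probability at least $1-e^{-x}$, their sample covariance satisfies $\|\hat F-F\|\lesssim_\sigma\phi((r+x)/M)$. Integrating the tail gives, for $p\ge1$,

$$(\mathbb E\|\hat F-F\|^p)^{1/p}\lesssim_\sigma\phi((r+p)/M).$$

Stacking real and imaginary parts gives the same bound for complex vectors, with $F=\mathbb Eyy^*$.

**(R2)** (Selberg; see Vaaler, 1985.) For a bounded interval $I$ and $g>0$, there are continuous functions $f^-\le\mathbf 1_I\le f^+$ with $f^\pm(x)=O(x^{-2})$ and $\int f^\pm=|I|\pm g$, such that $\int f^\pm(x)e^{ix\omega}dx=0$ for $|\omega|\ge2\pi/g$.

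**(R3)** (Whittle, 1963.) Every real positive definite block-Toeplitz matrix is the covariance of consecutive values of a stationary Gaussian series.

**(R4)** (Bernstein.) A polynomial $f$ of degree at most $d$ satisfies $|f'|\le d\|f\|_\infty$ on the closed unit disc. Here $\|f\|_\infty$ is the maximum of $|f|$ on the unit circle.

**(R5)** (Carbery & Wright, 2001.) A nonzero polynomial $Y$ of degree at most two in independent standard Gaussians satisfies $\mathbb P(|Y|\le x\|Y\|_{L^2})\lesssim\sqrt x$.

### A.2 THE DIMENSION OF ONE FREQUENCY BAND

In this subsection and the next, assume the hypotheses of Thm. 4.1. Write $X_t=\int e^{it\omega}Z(d\omega)$, with $\mathbb E[Z(J)Z(J')^*]=\nu(J\cap J')$. The total mass of $\operatorname{tr}\nu$ is at most $C$. Let $\mathbf e(\omega)=(e^{i\ell\omega})_{0\le\ell<L}$. For an arc $J$ of the frequency circle, define

$$u_t^J=\Sigma^{-1/2}\int_Je^{it\omega}\,\mathbf e(\omega)\otimes Z(d\omega),\qquad F_J=\mathbb E\,u_t^Ju_t^{J*},$$

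$$\alpha_J=\operatorname{tr}\nu(J)/C,\qquad H_J=F_J+\alpha_JI.$$

Over a partition of the circle, the $u_t^J$ sum to the whitened window $u_t=\Sigma^{-1/2}W_t$. The $F_J$ sum to $I$, and the $H_J$ sum to at most $2I$. Arcs with $\alpha_J=0$ contribute nothing and are ignored.

**Lemma A.1.** *If $0<g\le T$ and $J$ has length at most $18/g$, then $\operatorname{tr}(H_J^{-1}F_J)\le27Ck_*T/g$.*

*Proof.* The trace is at most $n$, which settles the case $k_*=L$. Otherwise $(k_*T/L)^{k_*}\ge\kappa$. Put $k=\lceil25k_*T/g\rceil$ and expand $\mathbf e(\omega)$ to $k$ Taylor terms about the midpoint of $J$. On $J$, the remainder in each coordinate is at most

$$\frac{(9L/g)^k}{k!}\le\Big(\frac{9eL}{gk}\Big)^k\le\Big(\frac L{k_*T}\Big)^k\le\frac1\kappa .$$

So $\mathbf e(\omega)$ is within squared distance $L/\kappa^2\le1/\kappa$ of a fixed subspace $V$ of dimension at most $k$.

Let $P$ project onto the orthogonal complement of $\Sigma^{-1/2}(V\otimes\mathbb C^C)$. Since $\|\Sigma^{-1}\|\le\kappa$,

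$$\operatorname{tr}(PF_J)=\mathbb E|Pu_0^J|^2\le\operatorname{tr}\nu(J)=C\alpha_J.$$

The Hermitian matrix $H_J^{-1}F_J$ is bounded above by both $I$ and $F_J/\alpha_J$. Use the first bound on the kernel of $P$ and the second on its range. The trace is at most $Ck+C\le27Ck_*T/g$. ∎

### A.3 THEOREM 4.1 (UPPER BOUND)

Regard each block as part of an independent copy of the whole series. The unobserved values enter only the analysis. For a real sequence $w\in\ell^1(\mathbb Z)$, let

$$\hat F_t=\frac1M\sum_bu_t^{(b)}u_t^{(b)\top},\qquad\mathcal E(w)=\sum_tw_t(\hat F_t-I).$$

For $g\ge3$, call $w$ **$g$-slow** if $\hat w(\omega)=\sum_tw_te^{it\omega}$ vanishes for $2\pi/g\le|\omega|\le\pi$. For $g<3$, call every $w$ $g$-slow. A $g$-slow sequence is $g'$-slow for all $g'<g$.

**Lemma A.2.** *If $0<g\le T$ and $w$ is $g$-slow, then $\mathbb E\|\mathcal E(w)\|\lesssim_\sigma\|w\|_1\,\phi\big(DT/(gM)\big)$.*

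*Proof.* If $g<3$, then $n\le Ck_*T\le3DT/g$. Apply (R1) to each $\hat F_t$ and sum.

*Decoupling the bands.* For $g\ge3$, cut the circle into $\lfloor g\rfloor$ equal arcs. If two distinct arcs $J,J'$ are not adjacent, then almost surely

$$\sum_tw_t\,u_t^Ju_t^{J'*}=0. \tag{3}$$

To see this, partition $J$ into small arcs $J_a\ni\omega_a$ and replace $u_t^J$ by $\sum_ae^{it\omega_a}u_0^{J_a}$. Do the same for $J'$. After summation over $t$, every term carries a factor $\hat w(\omega_a-\omega'_{a'})=0$. The approximants have second moment at most $n$ and converge in $L^2$ for each $t$. Since $w\in\ell^1$, the sums converge in $L^1$, which proves (3).

Let $\mathcal J$ consist of the single arcs, with sign $-$, and the unions of two adjacent arcs, with sign $+$. By (3),

$$\sum_tw_tu_tu_t^*=\sum_{J\in\mathcal J}\pm\sum_tw_tu_t^Ju_t^{J*}.$$

Average over blocks and subtract expectations. This writes $\mathcal E(w)=\sum_{\mathcal J}\pm\mathcal E_J$, where $\mathcal E_J$ is the centred, block-averaged term of arc $J$. With $\xi_J=\|H_J^{-1/2}\mathcal E_JH_J^{-1/2}\|$, we have $\pm\mathcal E_J\preceq\xi_JH_J$. The family $\mathcal J$ covers the circle three times, so

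$$\|\mathcal E(w)\|\le\Big\|\sum_{\mathcal J}\xi_JH_J\Big\|,\qquad\sum_{\mathcal J}H_J\preceq6I.$$

*One band.* Every arc of $\mathcal J$ has length at most $4\pi/\lfloor g\rfloor\le18/g$. By Lemma A.1, the vector $H_J^{-1/2}u_t^J$ has covariance at most $I$, with trace at most $27DT/g$. Its real and imaginary parts lie in the closed linear span of the series, so (1) holds for them.

Take $p=1+\log n\le D$. Apply (R1) for each $t$ and then Minkowski's inequality. This gives $\|\xi_J\|_{L^p}\le\tau$, where $\tau\asymp_\sigma\|w\|_1\phi(DT/(gM))$ does not depend on $J$.

*All bands.* Use $\xi_J\le e\tau+(e\tau)^{1-p}\xi_J^p$, and bound the norm of the second resulting sum by its trace:

$$\mathbb E\Big\|\sum_{\mathcal J}\xi_JH_J\Big\|\le6e\tau+(e\tau)^{1-p}\tau^p\cdot6n=6(e+1)\tau.\qquad∎$$

*Proof of Thm. 4.1.* Let $\chi$ be the indicator of $\{1,\dots,T\}$ and let $g_j=2^{-j}T$. If $g_j\ge3$, let $w_j^\pm$ be the functions of (R2) for $[\frac12,T+\frac12]$ and $g_j$, sampled at the integers. Otherwise let $w_j^\pm=\chi$. By Poisson summation, $w_j^\pm$ is $g_j$-slow and

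$$w_j^-\le\chi\le w_j^+,\qquad\|w_j^\pm-\chi\|_1\le g_j.$$

We have $T\Sigma^{-1/2}S\Sigma^{-1/2}=\sum_t\chi_t\hat F_t$ and $\hat F_t\succeq0$. Hence, for every $j$,

$$T\operatorname{err}(S)\le g_j+\|\mathcal E(w_j^+)\|+\|\mathcal E(w_j^-)\|.$$

Put $x=\sqrt{D/M}\le1$, and let $j_*\ge0$ be least with $2^{-j_*}\le x$. Then $j_*+1\le2^{j_*}\le2/x$. Set $w_{-1}^\pm=0$. Each difference $w_j^\pm-w_{j-1}^\pm$ is $g_j$-slow and has $\ell^1$ norm at most $3g_j$. By linearity and Lemma A.2,

$$\mathbb E\operatorname{err}(S)\lesssim_\sigma x+\sum_{j=0}^{j_*}2^{-j}\big(2^{j/2}x+2^jx^2\big)\lesssim x.$$

*Unknown mean.* The recentred estimate does not depend on the mean, so take the mean to be zero. Recentring changes the error by at most $|\bar u|^2$, where $\bar u$ is the average whitened window. Now

$$\mathbb E|\bar u|^2\le\frac1M\int_{-\pi}^{\pi}\min\Big\{1,\frac{\pi^2}{T^2\omega^2}\Big\}\operatorname{tr}F_{d\omega}.$$

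Since $H_J\preceq2I$, Lemma A.1 gives $\operatorname{tr}F_J\le54Ck_*$ on arcs of length at most $1/T$. Summing over such arcs gives $\mathbb E|\bar u|^2\lesssim D/M\le x$. ∎

### A.4 REDUCTION TO TESTING

From here through App. A.6, let $\varepsilon\le1/2000$. Write $\Sigma(p)=p^\top\Sigma p$, and likewise for other matrices.

**Lemma A.3.** *Consider centred stationary Gaussian series indexed by a finite set $\Theta$ with $|\Theta|\ge2$. Let $\Gamma_\theta$ be the covariance of a block. If all the series have period $L$, it may instead be the covariance of a window. Let $\Gamma_0\succ0$ have the same size, and let $\Sigma_\theta,\Sigma_0$ be the submatrices of the first window. Suppose that:*

1. *$\Sigma_0\succeq I$, and its diagonal entries are at most $\kappa/3$;*
2. *$\|\Gamma_0^{-1/2}(\Gamma_\theta-\Gamma_0)\Gamma_0^{-1/2}\|_F\le900\varepsilon$ for all $\theta$;*
3. *for all $\theta\ne\theta'$, some $p$ has $|\Sigma_\theta(p)-\Sigma_{\theta'}(p)|>3\varepsilon\Sigma_0(p)$.*

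*Then $M^*(\varepsilon)\gtrsim\log|\Theta|/\varepsilon^2$.*

*Proof.* Condition 2 gives $\frac12\Gamma_0\preceq\Gamma_\theta\preceq\frac32\Gamma_0$. By condition 1, multiplying all covariances by $2/\kappa$ makes every series $\kappa$-admissible. It leaves conditions 2 and 3 unchanged.

If one estimate were $\varepsilon$-accurate for both $\theta$ and $\theta'$, then for all $p$,

$$|\Sigma_\theta(p)-\Sigma_{\theta'}(p)|\le\varepsilon\big(\Sigma_\theta(p)+\Sigma_{\theta'}(p)\big)\le3\varepsilon\Sigma_0(p).$$

So a successful estimator identifies a uniformly drawn $\theta$ with probability at least $0.9$. By Fano's inequality, the mutual information between $\theta$ and the data is at least $0.9\log|\Theta|-0.33\ge0.4\log|\Theta|$.

That information is at most $M\max_\theta\mathrm{KL}(\mathcal N(0,\Gamma_\theta)\,\|\,\mathcal N(0,\Gamma_0))$. In the periodic case this holds because a window determines its block. Since $x-\log(1+x)\le x^2$ for $|x|\le\frac12$, each divergence is at most $(900\varepsilon)^2/2$. ∎

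Let $\Theta_r$ be a maximal $25\varepsilon$-separated subset of the ball of radius $50\varepsilon$ in $\mathbb R^r$. Comparing volumes gives $|\Theta_r|\ge2^r$.

### A.5 HIDING A CANCELLING FILTER

The hard series has strong sinusoids at the roots of a filter $Q$. Its background noise is shaped so that, after filtering by $Q$, it masks the band $|\omega|<\pi/T$. We then perturb the covariance by derivatives in frequency at the roots in that band.

**Lemma A.4.** *Let $Q$ be a real polynomial of degree $d\in[L-T,L-1]$ with $\|Q\|_\infty=1$, whose roots are simple and lie on the unit circle. Call the root set $\mathcal Z$. Let $G$ be the set of $N$-th roots of unity, where $N\ge\max\{L,3T\}$. Suppose that, for some $\eta>0$:*

- *$|Q|\ge\eta$ on $G$, and $|Q'|\ge\eta d$ on $\mathcal Z$;*
- *there are $m\ge1$ roots $\zeta_j=e^{i\omega_j}$ with $0<\omega_j<\pi/T$;*
- *$\kappa\ge9d^2/\eta^4$.*

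*Then $M^*(\varepsilon)\gtrsim Cm/\varepsilon^2$.*

*Proof.* Identify the functional $\sum_{c,t}p_{c,t}X_{t+1,c}$ of a block with the polynomials $p_c(z)=\sum_tp_{c,t}z^t$, for $1\le c\le C$. They have degree at most $L+T-2$. Functionals of the first window are those of degree less than $L$.

*The reference covariance.* Let $U(z)=T^{-1/2}\sum_{t=0}^{T-1}z^t$, and let $\mu(z)=(1+|U(z)|^2)/N$ for $z\in G$. By Parseval, $\sum_G\mu=2$. With $A=\sqrt d/\eta^2$, define

$$\|f\|^2=\underbrace{A^2\sum_{\zeta\in\mathcal Z}|f(\zeta)|^2}_{\|f\|_{\mathcal Z}^2}+\sum_{z\in G}\mu(z)\Big|\frac{f(z)}{Q(z)}\Big|^2,\qquad\Gamma_0(p)=\sum_c\|p_c\|^2.$$

The weights are invariant under conjugation, so $\Gamma_0$ is real and block-Toeplitz. It is positive definite because there are $d+N\ge L+2T$ distinct atoms.

Since $|Q|\le1$ and $N\ge L$, Parseval gives $\Sigma_0\succeq I$. The diagonal entries equal $\|1\|^2\le A^2d+2/\eta^2\le3d^2/\eta^4$. This is condition 1 of Lemma A.3.

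*A derivative bound.* We claim that every complex polynomial $f$ of degree at most $L+T-2$ satisfies

$$|f'(\zeta_j)|\le9\,|Q'(\zeta_j)|\,\|f\|\qquad(1\le j\le m). \tag{4}$$

Divide $f=Qh+\rho$, with $\deg\rho<d$ and $\deg h\le2T-2$. Lagrange interpolation gives

$$\rho(z)=\sum_{\zeta\in\mathcal Z}f(\zeta)\frac{Q(z)}{(z-\zeta)Q'(\zeta)}.$$

By (R4), $|Q(z)|\le d|z-\zeta|$ on the circle, so each fraction has modulus at most $1/\eta$. By Cauchy–Schwarz,

$$\|\rho\|_\infty\le\frac{\sqrt d}{A\eta}\|f\|_{\mathcal Z}=\eta\|f\|_{\mathcal Z}. \tag{5}$$

This has two consequences. First, (R4) gives $|\rho'(\zeta_j)|\le|Q'(\zeta_j)|\,\|f\|$. Second, $|\rho/Q|\le\|f\|$ on $G$, so $h=f/Q-\rho/Q$ satisfies $(\sum_G\mu|h|^2)^{1/2}\le(1+\sqrt2)\|f\|$.

The polynomial $hU$ has fewer than $3T\le N$ coefficients. Also $|U(\zeta_j)|^2\ge4T/\pi^2$, because $\omega_j<\pi/T$. By Cauchy–Schwarz and Parseval,

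$$\frac{4T}{\pi^2}|h(\zeta_j)|^2\le\frac{3T}N\sum_G|hU|^2\le3T\sum_G\mu|h|^2.$$

Thus $|h(\zeta_j)|\le8\|f\|$. Since $f'(\zeta_j)=Q'(\zeta_j)h(\zeta_j)+\rho'(\zeta_j)$, (4) follows.

*The perturbation.* Define the linear functionals

$$a_j(f)=Af(\zeta_j),\qquad b_j(f)=i\zeta_jf'(\zeta_j)/|Q'(\zeta_j)|.$$

For $\theta\in\mathbb R^{C\times m}$, let

$$\Delta_\theta(p)=\sum_{c,j}\theta_{cj}\operatorname{Re}\Big[b_j(p_1)\overline{a_j(p_c)}+a_j(p_1)\overline{b_j(p_c)}\Big].$$

The $(c,j)$ term is a constant times the derivative at $\omega_j$ of

$$\operatorname{Re}\big[p_1(e^{i\omega})\overline{p_c(e^{i\omega})}\big]=\sum_{s,t}p_{1,s}\,p_{c,t}\cos((s-t)\omega).$$

So $\Delta_\theta$ is a real block-Toeplitz form, linear in $\theta$.

*It is small on a whole block.* Choose a real $\Gamma_0$-orthonormal basis, channel by channel. Represent $p\mapsto a_j(p_c)$ and $p\mapsto b_j(p_c)$ by complex vectors $a_{cj}$ and $b_{cj}$. By the definition of $\Gamma_0$, the matrix with columns $a_{cj}$ has operator norm at most one. Hence, for any vectors $y_{cj}$,

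$$\Big\|\sum_{c,j}a_{cj}y_{cj}^*\Big\|_F^2\le\sum_{c,j}|y_{cj}|^2.$$

By (4), $|b_{cj}|\le9$. Vectors that belong to different channels are orthogonal. The matrix of $\Delta_\theta$ is the symmetrised real part of

$$\sum_{c,j}(\theta_{cj}b_{1j})\,a_{cj}^*+\sum_ja_{1j}\Big(\sum_c\theta_{cj}b_{cj}\Big)^*.$$

Each sum has Frobenius norm at most $9|\theta|$, where $|\theta|$ is the Euclidean norm. For $\theta\in\Theta_{Cm}$, the matrix $\Gamma_\theta=\Gamma_0+\Delta_\theta$ therefore satisfies condition 2. It is positive definite, so by (R3) it is the block covariance of a stationary Gaussian series.

*It is visible in one window.* Fix any $\theta\ne0$. Let $y=(Q,0,\dots,0)$. Then $\Gamma_0(y)=2$, $a_j(Q)=0$ and $|b_j(Q)|=1$.

Let $x_c$ be the polynomial of degree less than $d$ that has $a_j(x_c)=\theta_{cj}b_j(Q)/|\theta|$, takes the conjugate values at the points $\bar\zeta_j$, and vanishes at all other roots. It is real. We have $\sum_c\|x_c\|_{\mathcal Z}^2=2$. Applying (5) to each $x_c$ gives $\Gamma_0(x)\le2+4=6$.

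Both $y+x$ and $y-x$ are nonzero and have degree less than $L$. Expanding the forms,

$$\Delta_\theta(y+x)-\Delta_\theta(y-x)=2|\theta|+\frac2{|\theta|}\sum_j\theta_{1j}^2\ge2|\theta|,$$

$$\Gamma_0(y+x)+\Gamma_0(y-x)\le16.$$

So one of the two filters $p=y\pm x$ has $|\Delta_\theta(p)|\ge|\theta|\,\Sigma_0(p)/8$. Apply this to the difference of two points of $\Theta_{Cm}$. Since $25/8>3$, condition 3 holds, and Lemma A.3 completes the proof. ∎

### A.6 THEOREM 4.2 (BLOCK COMPLEXITY)

The upper bound follows from Thm. 4.1 and Markov's inequality. For the lower bound we use three constructions. Recall that $\kappa\ge27L^3$.

*Periodic series: the terms $C$ and $\log L$.* A Gaussian window with block-circulant covariance, repeated with period $L$, is a stationary series. We apply Lemma A.3 twice with $\Gamma_0=I$.

First take

$$\Sigma_\theta=I+L^{-1}\mathbf 1\mathbf 1^\top\otimes(e_1\theta^\top+\theta e_1^\top),\qquad\theta\in\Theta_C,$$

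where $e_1$ is the first basis vector of $\mathbb R^C$. The perturbation is linear in $\theta$. Its operator norm is at least $|\theta|$ and its Frobenius norm is at most $2|\theta|$. Hence $M^*\gtrsim C/\varepsilon^2$.

Next, for $L\ge2$, take $\Sigma_j=I+4\varepsilon\Pi_j$ for $0\le j\le\lfloor L/2\rfloor$. Here $\Pi_j$ projects onto the sinusoids of frequency $2\pi j/L$ in channel 1. These projectors are mutually orthogonal and have rank one or two. Hence $M^*\gtrsim\log L/\varepsilon^2$.

*Equally spaced roots: the term $CL/T$.* Suppose $d=L-1\ge2T$. Take $Q=(z^d+1)/2$ and $N=3d$. On $G$, the value $z^d$ is a cube root of unity, so $|Q|\ge\frac12$. At the roots, $|Q'|=d/2$. The roots have arguments $(2j-1)\pi/d$, so we may take $m=\lfloor d/(2T)\rfloor$ and $\eta=\frac12$. Since $144(L-1)^2\le27L^3$, Lemma A.4 applies. Together with the periodic bound, this gives, for all $L$ and $T$,

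$$M^*\gtrsim C(1+L/T)/\varepsilon^2. \tag{6}$$

*Clustered roots: the term $Ck_*$.* Let $k=\lfloor(k_*-1)/36\rfloor$. If $k<\max\{8,4L/T\}$, then $k_*\lesssim1+L/T$ and (6) suffices. Otherwise set

$$s=\lceil L/k\rceil,\qquad m=\Big\lfloor\frac{L-1}{2s}\Big\rfloor,\qquad R=\lceil4mT/s\rceil,\qquad N=Rs.$$

From $L/k\le s\le2L/k\le T/2$ we obtain

$$\frac k8\le m\le\frac k2,\qquad L-T\le2ms\le L-1,$$

$$8m\le R\le\frac{5mT}s,\qquad N\ge4mT\ge\max\{L,3T\}.$$

Define

$$q(y)=\prod_{j=1-m}^m\big(y-e^{2\pi i(j-1/2)/R}\big),\qquad Q(z)=\frac{q(z^s)}{\|q\|_\infty}.$$

The polynomial $Q$ is real, has degree $d=2ms$, and has simple roots on the circle. For $1\le j\le m$, it has a root with argument $2\pi(j-\frac12)/N\in(0,\pi/T)$.

It remains to bound $\eta$. Measure circular distance in units of $2\pi/R$, so that a distance $x$ subtends a chord of length at least $4x/R$.

If $z\in G$, then $y=z^s$ is an $R$-th root of unity. Its distances to the roots of $q$ lie in $\{\frac12,\frac32,\dots\}$, and each value occurs at most twice. Therefore

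$$|q(y)|\ge(4/R)^{2m}\prod_{j=1}^m(j-\tfrac12)^2\ge(2/R)^{2m}(m!)^2.$$

If $y$ is a root of $q$, its distances to the other roots are positive integers, each occurring at most twice. Using $R\ge4m$ and $4^m\ge2m$,

$$\frac{|q'(y)|}{2m}\ge\frac{(4/R)^{2m-1}\,m!\,(m-1)!}{2m}\ge(2/R)^{2m}(m!)^2.$$

We also have $\|q\|_\infty\le4^m$ and $|Q'(z)|/d=|q'(z^s)|/(2m\|q\|_\infty)$ on the circle. So both $|Q|$ on $G$ and $|Q'|/d$ on $\mathcal Z$ are at least

$$\frac{(m!)^2}{R^{2m}}\ge\Big(\frac m{eR}\Big)^{2m}\ge\Big(\frac L{14kT}\Big)^k\ge\Big(\frac{kT}L\Big)^{-3k}=:\eta.$$

The last step uses $kT/L\ge4$. Since $36k<k_*$, definition (2) gives $(kT/L)^{36k}<\kappa$, that is, $\eta^{-4}<\kappa^{1/3}$. Moreover $9d^2\le9L^2\le\kappa^{2/3}$. Lemma A.4 now gives $M^*\gtrsim Cm/\varepsilon^2\gtrsim Ck_*/\varepsilon^2$. ∎

### A.7 PROPOSITIONS 5.1 AND 5.2 (TOEPLITZ SKELETONS)

*Proof of Prop. 5.1.* Each entry of $S_{\rm toep}$ is unbiased and has variance at most $2/M$. Hence $\mathbb E\operatorname{err}(S_{\rm toep})^2\le2L^2\kappa^2/M$, which gives the upper bound.

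For the lower bound, let $X_t=\operatorname{Re}(\beta e^{i\omega t})+\kappa^{-1/2}\xi_t$. Here $\beta$ is a circular complex Gaussian with $\mathbb E|\beta|^2=1$, and $\xi$ is independent standard Gaussian white noise. The series is $\kappa$-admissible. The filter $v=(1,-2\cos\omega,1,0,\dots,0)$ cancels the sinusoid, so $v^\top\Sigma v\le6/\kappa$.

Measure the phase of $\beta$ from the centre of the block. Let $d_r=\sin(r\omega)/(r\sin\omega)$, a polynomial of degree $r-1$ in $\cos\omega$. In one block, the sinusoid's contribution to the average of diagonal $\ell$ is

$$\tfrac12|\beta|^2\cos(\ell\omega)+\tfrac12\operatorname{Re}(\beta^2)\,d_T\,d_{L-\ell}.$$

The first term cancels in $v^\top S_{\rm toep}v$. So $Y=v^\top(S_{\rm toep}-\Sigma)v$ satisfies

$$\mathbb E[Y\mid\beta_1,\dots,\beta_M]=\frac{a(\omega)}{2M}\sum_b\operatorname{Re}(\beta_b^2),$$

$$a(\omega)=d_T\big[(2+4\cos^2\omega)\,d_L-8\cos\omega\;d_{L-1}+2d_{L-2}\big].$$

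The function $a$ is a polynomial in $\cos\omega$ of degree exactly $T+L$. Fix $\omega\in(0,\pi)$, depending only on $L$ and $T$, with $a(\omega)\ne0$. By conditional Jensen, $\|Y\|_{L^2}\gtrsim_{L,T}M^{-1/2}$.

Accuracy $\varepsilon$ requires $|Y|\le6\varepsilon/\kappa$. By (R5), this can have probability $0.9$ only if $\|Y\|_{L^2}\lesssim\varepsilon/\kappa$. Thus $M\gtrsim_{L,T}\kappa^2/\varepsilon^2$. ∎

*Proof of Prop. 5.2.* The true $\Sigma$ is feasible, with objective value at most $\varepsilon'=\varepsilon/(1-\varepsilon)$. Hence $(1-\varepsilon')S\preceq\hat\Sigma\preceq(1+\varepsilon')S$. It follows that

$$\pm(\hat\Sigma-\Sigma)\preceq\varepsilon'S+\varepsilon\Sigma\preceq\frac{2\varepsilon}{1-\varepsilon}\,\Sigma.\qquad∎$$
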